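\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\G}{\mathop{\square}}
\newcommand{\F}{\mathop{\lozenge}}
\newcommand{\X}{\mathop{\bigcirc}}
\newcommand{\tsys}{\mathcal{S}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\size}{\mathit{size}}
\newcommand{\rt}{\mathit{time}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\first}{\mathit{first}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\md}[1]{\mathsf{#1}}

\title{Lookahead Makes Synthesis from Safety and Generalized Noninterference Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lookahead in the Synthesis of Generalized Noninterference}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Hyperliveness properties such as generalized noninterference (GNI) can be proved by a strategy that builds the existentially quantified trace step by step.
Coenen, Finkbeiner, S\'anchez, and Tentrup turned this idea into a synthesis procedure, which searches for a system together with a strategy that has a constant lookahead.
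In this paper, we show that this search is harder than the problem it approximates.
We consider specifications that consist of GNI and an LTL safety property.
Their realizability by finite-state systems is decidable.
For every fixed $k\geq 1$, however, it is undecidable whether some such system has a winning strategy that sees $k$ steps beyond the current one, and the step from $k$ to $k+1$ can reduce the size of the smallest solution by a non-computable amount.
The problem remains undecidable if the lookahead is left open.
We give a family of specifications that are all realized by a system with 55 states, as one prophecy variable suffices to prove, while no computable function bounds the system size or the lookahead at which the search succeeds.
The lower bounds hold with one secret bit and an observer who sees only when the system stops.
\end{abstract}

%===============================================================================
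\section{Introduction}
%===============================================================================

HyperLTL~\cite{hyperltl} adds quantifiers over traces to linear-time temporal logic (LTL), so that a specification can compare several executions of a system.
Requirements that call for the presence of alternative executions lead to quantifier alternation.
The standard example is \emph{generalized noninterference} (GNI)~\cite{mccullough} between a secret input $h$ and a public output $o$:
\[
\forall\pi.\,\forall\pi'.\,\exists\pi''.\ \G(h_\pi\leftrightarrow h_{\pi''})\ \wedge\ \G(o_{\pi'}\leftrightarrow o_{\pi''}).
\]
Whatever the observer sees, every sequence of secrets remains possible.
The other inputs of the system model its nondeterminism and may be chosen freely on $\pi''$.

Coenen, Finkbeiner, S\'anchez, and Tentrup~\cite{cfst} verify such formulas by a game in which the $\exists$-player builds $\pi''$ while the $\forall$-player builds $\pi$ and $\pi'$.
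The $\exists$-player often needs information about the future, which can be supplied by prophecy variables or, as an approximation, by a constant \emph{lookahead}.
Their synthesis procedure uses lookahead.
It searches for a system and a winning strategy, subject to bounds on the size of the system, the size of the strategy, and the lookahead.

No such procedure can decide all $\forall^*\exists^*$ specifications, because one can write formulas that relate two traces by a step of a computation~\cite{fhlst}.
This says little about GNI, which only asks for \emph{equal} observations.
Indeed, realizability is decidable for GNI together with an LTL safety property (Theorem~\ref{thm:exact}).
For a given system, moreover, one can compute a lookahead that suffices whenever any lookahead does~\cite{hkt,kz}.
One may therefore hope that, on these specifications, the search can be stopped at computable bounds, or that it finds systems not much larger than necessary.

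In this paper, we show that neither is the case.
Our first result concerns a given lookahead (Theorem~\ref{thm:fixed}).
For every $K\geq 1$, we construct safety specifications \emph{all} of whose implementations satisfy GNI and have a winning strategy with lookahead $K+1$.
Nevertheless, no algorithm separates the specifications that can be solved with lookahead $1$ from those that cannot be solved with lookahead $K$, and the size of the solutions with lookahead $K$ has no computable bound.

The reason is that imitation with a fixed lookahead, unlike equality of observations, is not transitive.
Consider three executions that can all stop at time $T$.
The first decides this at the last moment, the second one step earlier, and the third two steps earlier.
An observer cannot tell them apart.
With lookahead $1$, the second can imitate the first and the third can imitate the second, but the third cannot imitate the first.
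By arranging such decision times, we force the $\exists$-player to respect a relation between $\pi'$ and $\pi''$ that occurs nowhere in the specification.

Our second result shows that increasing the lookahead along with the other bounds does not help (Theorem~\ref{thm:open}).
We construct safety specifications that are all realized, together with GNI, by a system with 55 states.
One LTL prophecy variable proves this system correct.
A solution with constant lookahead, in contrast, exists only if a given two-counter machine halts, and then both its size and its lookahead are at least the running time of the machine.

Both constructions use a single secret bit, one further input, and a public output that only signals termination.
They also use hidden outputs, whose number depends on the machine.
We count lookahead beyond the current step, and the first result makes no claim about lookahead $0$.

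\paragraph{\bf Related Work.}
The closest work is the synthesis procedure of~\cite{cfst} and the undecidability of general $\forall^*\exists^*$ synthesis~\cite{fhlst}.
The reductions in~\cite{fh,fhlst} place the instance in the part of the formula that relates different traces.
We borrow their idea of a chain of traces, each demanding the next, but the relational part of our specifications is always GNI.
Later work on the game-based approach concerns model checking.
It shows that $\omega$-regular prophecies are complete for $\forall^*\exists^*$ formulas~\cite{bf22} and extends the games to more alternations~\cite{bf25,wz25}.

Lookahead in $\omega$-regular games goes back to Hosch and Landweber~\cite{hl}.
Constant lookahead suffices~\cite{hkt}, and the worst case is exponential in the size of a deterministic parity automaton~\cite{kz}.
Winter and Zimmermann~\cite{tracy} use games with delay to decide whether a given system has computable witnesses for a HyperLTL formula.
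Our results show that decidability and computable bounds are lost, already for GNI, when the system is synthesized as well.

That simulation with lookahead is not transitive is known from automata minimization~\cite{mc}.
We use this failure to encode computations, by way of Fr\'echet's representation of a point by its distances from all other points.
Our second construction uses the budget technique for lossy counter machines~\cite{mayr,schnoebelen}, and the passage from undecidability to non-computable size gaps follows Hartmanis~\cite{hartmanis}.
For Markov decision processes, the comparison between traces and games goes the other way: trace refinement is undecidable~\cite{fks}, while one can decide whether two processes can be made bisimilar~\cite{kt}.

%===============================================================================
\section{Preliminaries}
\label{sec:prelim}
%===============================================================================

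\paragraph{Transition Systems.}
We use the system model of~\cite{cfst}.
Let $I\ni h$ and $O\ni o$ be disjoint finite sets of inputs and outputs, $\Upsilon=2^I$, and $\Gamma=2^O$.
A \emph{system} $\tsys=\langle S,s_0,\tau,l\rangle$ has a finite set of states $S$, an initial state $s_0$, a transition function $\tau\colon S\times\Upsilon\to S$, and a labeling $l\colon S\to\Gamma$.
On inputs $\upsilon_0\upsilon_1\ldots$ it visits the states $s_{t+1}=\tau(s_t,\upsilon_t)$ and produces the trace whose letter at time $t$ is $\upsilon_t\cup l(s_t)$.
The \emph{secret} of a trace is its sequence of $h$-values, and its \emph{observation} is its sequence of $o$-values.

\paragraph{Specifications.}
A system satisfies an LTL formula $\psi$ over $I\cup O$ if all its traces do.
It satisfies GNI if, for all traces $\pi$ and $\pi'$, some trace $\pi''$ has the secret of $\pi$ and the observation of $\pi'$.
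The conjunction of the two is a $\forall^2\exists^1$ HyperLTL formula.
Throughout, $\psi$ defines a safety property.

\paragraph{Strategies.}
A \emph{strategy with lookahead $k$} chooses the input of $\pi''$ at step $t$ as a function of the inputs of $\pi$ and $\pi'$ at steps $0,\ldots,t+k$.\footnote{The constraint system in~\cite{cfst} represents strategies as Moore machines, so that one unit of lookahead is spent on reading the current input. Our $k$ is $k+1$ there.}
We call the resulting trace $\pi''$ the \emph{response}.
The strategy is \emph{winning} for $\tsys$ if the response always has the secret of $\pi$ and the observation of $\pi'$.
In this case $\tsys$ satisfies GNI.
For given $\tsys$ and $k$, this is a safety game on a finite graph.
Hence the existence of a winning strategy is decidable, and finite-state strategies suffice.
A strategy with a \emph{prophecy variable} for an LTL formula $\xi$ over $\pi$ and $\pi'$ is additionally told, in each step, whether $\xi$ holds from that step on.

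\paragraph{Synthesis Problems.}
A \emph{$k$-solution} of $\psi$ is a system that satisfies $\psi$ and has a winning strategy with lookahead $k$.
The constraint system of~\cite[Sect.~4]{cfst} for $\psi$ and GNI is satisfiable for some bounds exactly if $\psi$ has a $k$-solution for some $k$.
Let $\size_k(\psi)$ be the least number of states of a $k$-solution, and let $\size(\psi)$ be the least number of states of a system that satisfies $\psi$ and GNI, where $\min\emptyset=\infty$.
Then
\[
\size_0(\psi)\ \geq\ \size_1(\psi)\ \geq\ \size_2(\psi)\ \geq\ \cdots\ \geq\ \size(\psi).
\]

%===============================================================================
\section{Synthesis with Lookahead}
%===============================================================================

%-------------------------------------------------------------------------------
\subsection{Sketches}
%-------------------------------------------------------------------------------

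Both lower bounds use specifications of the following form.
The inputs are $h$ and a \emph{choice} bit $c$.
A \emph{sketch} consists of a finite set $Q$ of \emph{modes}, containing $\md{init}$ and $\md{stop}$, and nonempty sets $\Delta(q,b,d)\subseteq Q$ for $q\in Q$ and $b,d\in\{0,1\}$.
The outputs are the modes, and the public output $o$ is $\md{stop}$.
We identify the sketch with the safety formula
\[
\md{init}\ \wedge\ \G\Big(\mathit{one}\ \wedge \bigwedge_{q,b,d}\big(q\wedge h=b\wedge c=d\ \rightarrow\ \X\bigvee_{q'\in\Delta(q,b,d)}q'\big)\Big),
\]
where $\mathit{one}$ states that exactly one mode holds.
A system that satisfies this formula is an \emph{implementation}.
Fixing one element of each set $\Delta(q,b,d)$ gives an implementation with at most $|Q|$ states.

Our sketches proceed in rounds.
They are described by the following data:
\begin{itemize}
\item a finite set $X$ of \emph{symbols}, \emph{slots} $1,\ldots,m$, and a number $D\geq 0$;
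\item for some pairs of a slot $i$ and a symbol $x$, a \emph{notice} $\lambda(i,x)\in\{0,\ldots,D\}$, in which case we say that $x$ has an \emph{exit} in slot $i$;
\item nonempty sets $\first(b,d),\nxt(x,d)\subseteq X\cup\{\md{idle}\}$ for $b,d\in\{0,1\}$ and $x\in X$. Any such set that we do not specify is $\{\md{idle}\}$.
\end{itemize}
Let $P=m(D+1)+1$.
The modes are $\md{init}$, $\md{idle}$, the countdown modes $\md{wait}_0,\ldots,\md{wait}_D$ with $\md{wait}_0=\md{stop}$, and the \emph{active} modes $(x,p)$ with $x\in X$ and $0\leq p<P$.
Identifying a symbol $x$ with the mode $(x,0)$, we define the transitions as follows.
\begin{itemize}
\item From $\md{init}$, move to an element of $\first(h,c)$.
\item From $(x,p)$ with $p<P-1$, move to $(x,p+1)$ if $c=0$.
If $c=1$ and $p=i(D+1)-1-\lambda(i,x)$ for some (necessarily unique) slot $i$, \emph{take the exit} to $\md{wait}_{\lambda(i,x)}$.
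Otherwise move to $\md{idle}$.
\item From $(x,P-1)$, move to an element of $\nxt(x,c)$.
\item From $\md{wait}_{j+1}$, move to $\md{wait}_j$. The modes $\md{stop}$ and $\md{idle}$ are never left.
\end{itemize}
The first value of $h$ is the \emph{side} of a trace.
Round $r\geq 0$ consists of the times $rP+1,\ldots,(r+1)P$, and the multiples of $P$ are the \emph{branching steps}.
A trace \emph{stops} at the first time at which its mode is $\md{stop}$.
Two traces have the same observation exactly if they stop at the same time or neither stops.
A trace can stop only at one of the pairwise distinct \emph{deadlines}
\[
T(r,i)=rP+1+i(D+1).
\]
It stops at $T(r,i)$ exactly if it begins round $r$ with some symbol $x$ and takes the exit of $x$ in slot $i$, which happens at step $T(r,i)-1-\lambda(i,x)$.

All strategies that we construct copy $h$ from $\pi$, so we only describe how they choose $c$.
Since a strategy can simulate the system, it knows the modes that result from the inputs it has seen.

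%-------------------------------------------------------------------------------
\subsection{Synthesis with a Given Lookahead}
%-------------------------------------------------------------------------------

We reduce from deterministic Turing machines that start on a blank one-sided tape, never move off its left end, and never repeat a configuration before halting.
The halting problem of such machines is undecidable, since any machine can be made to count its steps.
We write $\rt(M)$ for the number of steps that $M$ takes to halt.

\begin{theorem}[Lower Bound for a Given Lookahead]
\label{thm:fixed}
From $K\geq 1$ and a Turing machine $M$ as above, one can compute a sketch $\psi$ with the following properties.
\begin{enumerate}
\item Every implementation of $\psi$ is a $(K+1)$-solution. In particular, $\size_{K+1}(\psi)\leq|\psi|$.
\item If $M$ halts, then $\psi$ has a $1$-solution.
\item If $\psi$ has a $K$-solution, then $M$ halts and $\size_K(\psi)>\rt(M)/K$.
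\end{enumerate}
\end{theorem}

\subsubsection{Distances as Notices.}
Suppose that $X$ is the vertex set of a directed graph, and let $\dist(z,x)$ be the length of a shortest path from $z$ to $x$, or $\infty$ if there is none.
We use one slot for each symbol and set
\begin{equation}
\label{eq:notice}
D=K+1,\qquad \lambda(z,x)=\min\{\dist(z,x),\,K+1\}.
\end{equation}
Every symbol has an exit in every slot, so the graph is invisible to the observer.
It does, however, constrain the $\exists$-player.
Call a trace \emph{persistent} if its mode is active at all times $t\geq 1$.

\begin{lemma}
\label{lem:distance}
Consider an implementation of a sketch with the notices~\eqref{eq:notice} and a winning strategy with lookahead $K$.
If $\pi'$ is persistent, then so is the response $\pi''$ to $\pi$ and $\pi'$.
In every round, the symbol $x$ of $\pi'$ and the symbol $y$ of $\pi''$ satisfy $\dist(x,y)\leq K$.
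\end{lemma}

\begin{proof}
Let $x$ be the symbol of $\pi'$ in round $r$, and let $T=T(r,x)$.
Since $\lambda(x,x)=0$, changing the choice bit of $\pi'$ at step $T-1$ to $1$ yields a trace that stops at $T$.
The response to the changed trace also stops at $T$.
It has the same inputs as $\pi''$ up to step $T-2-K$, and therefore the same modes up to time $T-1-K$, which belongs to round $r$.

The common mode at time $T-1-K$ is not $\md{idle}$, because the new response stops.
It is not a countdown mode, because $\pi''$ never stops.
So it is active, with some symbol $y$.
The new response has yet to take its exit, at step $T-1-\lambda(x,y)$.
Hence $\lambda(x,y)\leq K$, that is, $\dist(x,y)\leq K$.
This holds in every round, and a trace that leaves the active modes never returns to them.
Thus $\pi''$ is persistent.
\qed
\end{proof}

\subsubsection{Configurations as Traces.}
We choose the graph so that an edge performs one step of $M$.
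Let $C_0,C_1,\ldots\in\Lambda^\omega$ be the configurations of $M$, where a letter of $\Lambda$ is a tape symbol, possibly paired with a control state.
A halting configuration is its own successor.
Every $C_j$ is eventually blank, and $C_0$ consists of a letter $a_0$ followed by blanks.

Let $\#\notin\Lambda$.
Choose $\delta\colon(\Lambda\cup\{\#\})^3\to\Lambda\cup\{\#\}$ such that $\delta(a,a',a'')=\#$ exactly if $a'=\#$, and such that $\delta$ computes the next content of a cell $a'$ with neighbors $a$ and $a''$, where $a=\#$ marks the left end of the tape.
For a finite word $u$ with $|u|\geq 3$, let $\delta(u)$ be the word of length $|u|-2$ obtained by applying $\delta$ to all consecutive triples.

Define $w_j\colon\mathbb{Z}\to\Lambda\cup\{\#\}$ by $w_j(r)=\#$ for $r<j$ and $w_j(r)=C_j(r-j)$ for $r\geq j$.
Then $w_{j+1}(r)=\delta(w_j(r-2),w_j(r-1),w_j(r))$.
Let $W=2K+2$, and let $u_{j,r}$ be the factor of $w_j$ of length $W$ that ends at $r$.
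For $i\leq K$, it follows that
\begin{equation}
\label{eq:window}
\delta^i(u_{j,r})\text{ is the suffix of }u_{j+i,r}\text{ of length }W-2i\geq 2.
\end{equation}

A \emph{window} is a word of length $W$ in $\#^*\Lambda^+$.
It is \emph{fresh} if it has exactly one letter from $\Lambda$.
We write $u\triangleleft a$ for the window obtained from $u$ by deleting the first letter and appending $a$.
The symbols are two \emph{spine symbols} $\md{sp}_0,\md{sp}_1$ and the \emph{row symbols} $[g,u]$, where $g\in\mathbb{Z}_{2K}$ is a \emph{class} and $u$ is a window.
For the initial configuration, we add marked row symbols $[0,u]^*$.
The successors are
\begin{align*}
\first(b,0)&=\{\md{sp}_b\}, &
\first(0,1)&=\{[0,\#^{W-1}a_0]^*\},\\
\nxt(\md{sp}_b,0)&=\{\md{sp}_b\}, &
\nxt([0,u]^*,0)&=\{[0,u\triangleleft\mathit{blank}]^*\},
\end{align*}
\vspace{-2em}
\begin{align*}
\nxt(\md{sp}_b,1)&=\{\md{idle}\}\cup\{[g,u]\mid g\equiv b\ (\mathrm{mod}\ 2),\ u\text{ fresh}\},\\
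\nxt([g,u],0)&=\{[g,u\triangleleft a]\mid a\in\Lambda\}.
\end{align*}
Once a trace has left the spine, its class is constant and has the parity of its side.
The graph has the edges
\begin{align*}
\md{sp}_b&\to\md{sp}_{1-b},\\
[g,u]&\to\md{sp}_{(g+1)\bmod 2} &&\text{if $u$ is fresh},\\
[g,u]&\to[g+1,u'] &&\text{if $\delta(u)$ is a suffix of $u'$}.
\end{align*}
A marked symbol has the outgoing edges of its unmarked version and no incoming edges.
Let $\psi$ be the resulting sketch with the notices~\eqref{eq:notice}.

We say that a trace \emph{carries $C_j$} if its secret is constant, it is persistent, it has a spine symbol in all rounds $r<j$, and it has a row symbol with window $u_{j,r}$ in all rounds $r\geq j$.

\begin{lemma}
\label{lem:step}
If a $K$-solution of $\psi$ has a trace that carries $C_j$, then it has a trace that carries $C_{j+i}$ for some $i$ with $1\leq i\leq K$.
\end{lemma}

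\begin{proof}
No edge leads from a spine symbol to a row symbol.
By induction on $i\leq K$, a path of length $i$ from $[g,u]$ to $[g',u']$ therefore satisfies
\begin{equation}
\label{eq:path}
g'=g+i\qquad\text{and}\qquad\delta^i(u)\text{ is a suffix of }u'.
\end{equation}
If $u$ contains no $\#$, then $u'$ ends with two letters from $\Lambda$ and is not fresh.
In that case, no spine symbol is within distance $K$ of $[g,u]$.

Let $\pi'$ carry $C_j$ with class $g$, and let $\pi$ have the opposite constant secret.
We apply Lemma~\ref{lem:distance} to the response $\pi''$.
The windows of $\pi'$ are eventually free of $\#$, so there is a first round $j'$ in which $\pi''$ has a row symbol.
Let $g'$ be its class.
In every round $r\geq j'$, the symbol of $\pi'$ is then a row symbol as well, and a path of length $i\leq K$ leads from it to the symbol of $\pi''$.
By~\eqref{eq:path}, $i\equiv g'-g\pmod{2K}$, so $i$ is the same in all these rounds.
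The two traces lie on different sides, so $i\geq 1$.

By~\eqref{eq:window} and~\eqref{eq:path}, the window of $\pi''$ in round $r\geq j'$ ends with $w_{j+i}(r-1)\,w_{j+i}(r)$.
In round $j'$ this window is fresh, which gives $j'=j+i$.
From then on, $\pi''$ appends the letter $w_{j+i}(r)$ in round $r$.
Hence $\pi''$ carries $C_{j+i}$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fixed}]
The strategies in the first two parts follow the \emph{exit rule}: outside of the branching steps, play $c=1$ exactly if this takes an exit whose deadline is the stopping time of $\pi'$.

(1) Play $c=0$ at all branching steps.
The response stays on the spine until it takes an exit, and the spine has an exit for every deadline $T$.
The decision about this exit is due at a step $t\geq T-2-K$.
With lookahead $K+1$, the inputs of $\pi'$ up to step $T-1$ are known by then, and they determine whether $\pi'$ stops at $T$.

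(2) Consider the implementation that ignores $h$ after the first step and behaves as follows.
On side $b$, if the first choice bit $1$ occurs at step $jP$, it moves to $\md{idle}$ when $j\not\equiv b\pmod 2$.
Otherwise it \emph{enters row $j$}, that is, it uses the symbol $[j\bmod 2K,u_{j,r}]$ in each round $r\geq j$ as long as it is active.
These symbols are marked if $j=0$.
Since $M$ halts, the sequence $(C_j)$ is eventually constant, and each $C_j$ is eventually blank.
So finitely many states suffice.

If $\pi$ and $\pi'$ lie on the same side, the strategy copies the choice bits of $\pi'$.
Otherwise it follows the exit rule, and it plays $c=1$ at a branching step exactly if $\pi'$ entered a row at the previous branching step.
Row $j$ is thus answered by row $j+1$.
Whenever $\pi'$ begins a round $r$ with a symbol $x$, the response begins it with a symbol $y$ such that $x\to y$ is an edge.
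Indeed, the three kinds of edges cover the rounds on the spine, the round $r=j$, and, by~\eqref{eq:window}, the rounds $r>j$.
By the triangle inequality,
\[
\lambda(z,y)\leq\lambda(z,x)+1\qquad\text{for every slot }z.
\]
The response must therefore decide about each exit at most one step before $\pi'$ does.
So lookahead $1$ suffices to follow the exit rule, and the strategy is winning.

(3) In every implementation, the trace with secret $0^\omega$ and choice bits $10^\omega$ carries $C_0$.
In a $K$-solution, Lemma~\ref{lem:step} yields indices $0=j_0<j_1<\cdots$, with gaps of at most $K$, whose configurations are all carried by traces.
A trace that carries $C_j$ has $c=0$ at all steps after $jP$, and its constant secret can be read off its class.
Its state at time $jP+1$ therefore determines $C_j$.
Thus distinct configurations among $C_{j_0},C_{j_1},\ldots$ require distinct states.
If $M$ did not halt, there would be infinitely many.
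As $M$ halts, there are more than $\rt(M)/K$.
\qed
\end{proof}

\begin{corollary}[Undecidability for a Given Lookahead]
\label{cor:fixed}
Fix $k\geq 1$.
\begin{enumerate}
\item It is $\Sigma^0_1$-complete whether a sketch has a $k$-solution.
\item No algorithm separates the sketches with a $1$-solution from those without a $k$-solution.
\item No computable function of $|\psi|$ and $\size_{k+1}(\psi)$ bounds $\size_k(\psi)$ on the sketches that have a $k$-solution.
\end{enumerate}
\end{corollary}

\begin{proof}
The $k$-solutions of a sketch can be enumerated.
The remaining claims follow from Theorem~\ref{thm:fixed} with $K=k$.
In particular, since $\size_{k+1}(\psi)\leq|\psi|$, a function as in the last claim would give a computable bound on the running time of halting machines.
\qed
\end{proof}

The strategy in part (2) of the proof uses its lookahead only to learn the next choice bit of $\pi'$.
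Synthesis is therefore also undecidable if the strategy has lookahead $0$ and one prophecy variable for the fixed formula $\X c_{\pi'}$.

%-------------------------------------------------------------------------------
\subsection{Synthesis with Arbitrary Constant Lookahead}
%-------------------------------------------------------------------------------

A procedure that also increases the lookahead solves the sketches of Theorem~\ref{thm:fixed} as soon as it reaches $K+1$.
To defeat it, we use the fact that a constant lookahead imposes a liveness requirement: an early choice of the $\exists$-player must eventually stop depending on the future.
This lets us force the end of a phase that the specification itself allows to go on forever.

A \emph{counter program} is a finite directed graph with an initial location.
Its edges, the \emph{instructions}, are labeled $\md{inc}_j$, $\md{dec}_j$, or $\md{zero}_j$.
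The counters start at $0$.
A decrement requires a positive counter, and $\md{zero}_j$ requires counter $j$ to be $0$.
In a \emph{two-counter machine}, one location is halting and has no instructions, and every other location has either one increment or one pair $\md{zero}_j,\md{dec}_j$, where $j\in\{1,2\}$.
We assume that the initial location is not halting.
The halting problem of these machines is undecidable~\cite{minsky}.

\begin{theorem}[Lower Bound for Arbitrary Constant Lookahead]
\label{thm:open}
From a two-counter machine $M$, one can compute a sketch $\psi$ with the following properties.
\begin{enumerate}
\item An implementation with $55$ states satisfies GNI. It has a winning strategy with lookahead $0$ and one LTL prophecy variable.
\item If $M$ halts, then $\psi$ has a $k$-solution for some $k$.
\item If $\psi$ has a $k$-solution, then $M$ halts, $k\geq\rt(M)$, and $\size_k(\psi)\geq\rt(M)$.
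\end{enumerate}
\end{theorem}

\subsubsection{Counters with a Budget.}
GNI will only enforce \emph{lossy runs}.
In these runs, a decrement may subtract any amount between $1$ and the value of the counter, while the other instructions are exact.
We compensate for losses with the budget technique of~\cite{mayr,schnoebelen}.

The program $M^+$ has the counters of $M$, a clock (counter $3$), and a budget (counter $4$).
A \emph{move} from $j$ to $j'$ is $\md{dec}_j$ followed by $\md{inc}_{j'}$.
The initial location of $M^+$ has a self-loop $e^*$ labeled $\md{inc}_4$, which we call the \emph{pump}, and an instruction $\md{zero}_3$ that leaves this location for good.
Afterwards, $M^+$ repeats the following \emph{pass}.
\begin{itemize}
\item Run $M$ from its initial location.
Before each instruction of $M$, move from the budget to the clock.
Replace $\md{inc}_j$ by a move from the budget to $j$, and $\md{dec}_j$ by a move from $j$ to the budget.
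\item At the halting location, for $j=1,2,3$ in turn, repeat the move from $j$ to the budget until $\md{zero}_j$ is taken.
\end{itemize}
Every location of $M^+$ has an outgoing instruction.

\begin{lemma}
\label{lem:budget}
If $M^+$ has an infinite lossy run that takes the pump exactly $n<\infty$ times, then $M$ halts and $\rt(M)\leq n$.
If $M$ halts, then $M^+$ has an exact run that takes the pump $2\,\rt(M)$ times and then repeats one pass forever.
\end{lemma}

\begin{proof}
After the pumping, the sum of the counters is $n$.
A move preserves the sum if its decrement is exact and lowers it otherwise.
So all but finitely many decrements are exact.
The first part of a pass raises the clock for every instruction of $M$, and thus reaches the halting location after at most $n$ of them.
The second part terminates because each of its loops lowers a counter.
Hence there are infinitely many passes, and each starts with counters $1,2,3$ equal to $0$.
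One of them is exact.
It follows the computation of $M$ and halts within $n$ steps.

Conversely, counters $1,2,3$ never hold more than $2\,\rt(M)$ in total during an exact pass, and the pass restores the budget.
\qed
\end{proof}

\subsubsection{Counters as Sets of Executions.}
Side $0$ of the sketch runs the control graph of $M^+$.
Side $1$ stores each counter as the number of executions that currently have certain symbols.
We set $D=0$, so that all notices are $0$, and use the twelve slots
\[
\md{inc}_j,\ \md{dec}_j\ \ (1\leq j\leq 4),\qquad \md{pos}_j\ \ (1\leq j\leq 3),\qquad \md{pump}.
\]
Thus $P=13$.

The symbols of side $0$ are the pairs $[e,Z]$ of an instruction $e$ of $M^+$ and a set $Z\subseteq\{1,2,3\}$, where $j\notin Z$ if $e$ is labeled $\md{zero}_j$.
The symbol $[e,Z]$ has exits in the slot given by the label of $e$, unless $e$ is a zero test, in the slots $\md{pos}_j$ for $j\in Z$, and in the slot $\md{pump}$ if $e=e^*$.
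The set $\first(0,0)$ consists of all symbols whose instruction starts at the initial location, and $\nxt([e,Z],0)$ of all symbols whose instruction starts at the target of $e$.

The symbols of side $1$ are listed in the following table, where $1\leq j\leq 4$, $\mathit{Gen}=\{\md{gen}_0,\ldots,\md{gen}_4\}$, $\mathit{Unit}_j=\{\md{keep}_j,\md{drop}_j\}$, and the slot $\md{pos}_j$ is omitted for $j=4$.
We set $\first(1,0)=\mathit{Gen}$ and $\first(1,1)=\{\md{flag}\}$.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{llll}
\hline\noalign{\smallskip}
Symbol & Exits & $\nxt(\cdot,0)$ & $\nxt(\cdot,1)$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$\md{gen}_0$ & none & $\mathit{Gen}$ & $\{\md{idle}\}$\\
$\md{gen}_j$ & $\md{inc}_j$ & $\mathit{Gen}$ & $\mathit{Unit}_j$\\
$\md{keep}_j$ & $\md{pos}_j$ & $\mathit{Unit}_j$ & $\{\md{idle}\}$\\
$\md{drop}_j$ & $\md{pos}_j$, $\md{dec}_j$ & $\{\md{idle}\}$ & $\{\md{idle}\}$\\
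$\md{flag}$ & $\md{pump}$ & $\{\md{flag},\md{idle}\}$ & $\{\md{idle}\}$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
Let $\psi$ be this sketch, and fix an implementation.
A \emph{thread} of round $r$ on side $b$ is a sequence of choice bits for the steps $0,\ldots,rP$ that, under the secret $b^\omega$, leads to an active mode $(x,0)$.
We call $x$ the symbol of the thread.
Between branching steps, only $c=0$ keeps a trace active.
Hence a thread has at most one extension to a thread of the next round for each value of the next branching bit.
Under the secret $b^\omega$, some trace stops at $T(r,i)$ exactly if some thread of round $r$ on side $b$ has an exit in slot $i$.

Side $0$ has exactly one thread in each round $r$.
Let $[e_r,Z_r]$ be its symbol.
Side $1$ has exactly one thread with a symbol in $\mathit{Gen}$, the \emph{generator}, and its choice bits are all $0$.
Let $n_j(r)$ be the number of threads of round $r$ with a symbol in $\mathit{Unit}_j$.

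\begin{lemma}
\label{lem:run}
If the implementation satisfies GNI, then $e_0e_1\ldots$ is a lossy run of $M^+$ in which counter $j$ has the value $n_j(r)$ before $e_r$.
\end{lemma}

\begin{proof}
The instructions form a path from the initial location, and $n_j(0)=0$.
By the table, $n_j(r+1)$ arises from $n_j(r)$ by subtracting the number of threads with symbol $\md{drop}_j$, and by adding $1$ if the generator has the symbol $\md{gen}_j$.
By GNI, the two sides have exits in the same slots in each round.
So the generator has the symbol $\md{gen}_j$ exactly if $e_r$ is labeled $\md{inc}_j$, and some thread has the symbol $\md{drop}_j$ exactly if $e_r$ is labeled $\md{dec}_j$.
If $e_r$ is labeled $\md{zero}_j$, then $j\leq 3$ and $j\notin Z_r$.
No thread then has an exit in slot $\md{pos}_j$, so $n_j(r)=0$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:open}]
(1) The implementation pumps forever: it always chooses the symbols $[e^*,\emptyset]$, $\md{gen}_4$, $\md{keep}_4$, and $\md{flag}$.
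Its states are the $4\cdot 13$ active modes of these symbols together with $\md{init}$, $\md{idle}$, and $\md{stop}$.
In every round, both sides have exits in exactly the slots $\md{inc}_4$ and $\md{pump}$.

Let $q$ be the mode from which side $0$ takes its exit in slot $\md{pump}$, and let $\xi=\F(q_{\pi'}\wedge c_{\pi'})$.
If $\pi$ and $\pi'$ lie on the same side, the strategy copies the choice bits of $\pi'$.
Otherwise, it plays $c=1$ at step $0$ exactly if $\xi$ holds, and at a later step exactly if $\pi'$ takes an exit at that step.
If $\pi'$ lies on side $1$, then $\xi$ is false and the response follows the thread of side $0$, which has both exits.
If $\pi'$ lies on side $0$, the response follows the flag when $\pi'$ is going to stop in slot $\md{pump}$, and the generator otherwise.
In each case it has the exit that it needs.

(2) Take the exact run of Lemma~\ref{lem:budget}, with $n=2\,\rt(M)$ pumps.
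View each counter as a queue of units, where an increment appends a unit and a decrement removes the oldest one.
Counters $1,2,3$ are emptied in every pass.
The budget holds at most $n$ units and is decremented in every pass.
So there is a common bound on the number of rounds for which a unit exists.

Our implementation ignores $h$ after the first step.
Side $0$ follows the run, with $Z_r$ the set of those counters $j\leq 3$ that are positive before $e_r$.
On side $1$, the flag is kept in the rounds $0,\ldots,n-1$.
The generator has the symbol $\md{gen}_j$ if $e_r$ is labeled $\md{inc}_j$, and $\md{gen}_0$ if $e_r$ is not an increment.
The thread created by an increment represents the new unit.
It has the symbol $\md{drop}_j$ in the round in which that unit is removed, and $\md{keep}_j$ before.
Besides its mode, a trace only needs to remember its place in the ultimately periodic run and the position of its unit in the queue, so the implementation is finite.
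Both sides have exits in the same slots in every round, and hence the same stopping times.

Since the units and the flag have bounded lifetimes, there is a number $k$ such that, on either side, every stopping time $T$ is reached by a sequence $v_T$ of choice bits that is $0$ at all steps before $T-k$.
With lookahead $k$, the strategy knows at step $t$ the modes of $\pi'$ up to time $t+k+1$.
It plays $c=0$ until the first step $t$ at which it sees that $\pi'$ stops, say at $T$.
Then $t=0$ or $t=T-k-1$.
The bits played so far thus form a prefix of $v_T$ for the side of $\pi$, and the strategy continues with $v_T$.
If $\pi'$ never stops, the strategy always plays $c=0$, and the response never stops either.

(3) A $k$-solution satisfies GNI, so Lemma~\ref{lem:run} yields an infinite lossy run.
Suppose that $e_r=e^*$, and let $\pi$ have the secret $1^\omega$.
There are two traces $\pi'$ with secret $0^\omega$ and $c=0$ up to step $rP$, one of which stops at $T(r,\md{pump})$ and the other at $T(r,\md{inc}_4)$.
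The response to the first must follow the flag, so its first choice bit is $1$.
The response to the second must follow the generator, so its first choice bit is $0$.
The strategy therefore distinguishes the two traces at step $0$, which requires $k>rP\geq r$.

It follows that the run takes the pump a finite number $n\leq k$ of times.
By Lemma~\ref{lem:budget}, $M$ halts and $\rt(M)\leq n$.
Finally, consider the trace whose inputs are all $0$.
Its states at the beginning of the rounds $0,\ldots,n$ are pairwise distinct, because different numbers of pumps remain.
So the system has more than $n$ states.
\qed
\end{proof}

\begin{corollary}[Undecidability for Arbitrary Constant Lookahead]
It is $\Sigma^0_1$-complete whether a sketch has a $k$-solution for some $k$, even if the sketch comes with an implementation with $55$ states that satisfies GNI.
On the positive instances, neither the least such $k$ nor $\min_k\size_k(\psi)$ is bounded by a computable function of $|\psi|$.
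\end{corollary}

\begin{proof}
The pairs of a number $k$ and a $k$-solution can be enumerated, and hardness follows from Theorem~\ref{thm:open}.
Either bound would give a computable bound on $\rt(M)$ for halting machines $M$.
\qed
\end{proof}

The lower bounds in both theorems only use traces $\pi$ and $\pi'$ with complementary secrets.
The theorems therefore also hold if GNI is replaced by the weaker symmetry property $\forall\pi'.\,\exists\pi''.\ \G(h_{\pi'}\leftrightarrow\neg h_{\pi''})\wedge\G(o_{\pi'}\leftrightarrow o_{\pi''})$.

%===============================================================================
\section{Synthesis without Strategies}
%===============================================================================

It remains to confirm that the undecidability comes from the strategies and not from the specifications.
We use the finite-tree argument for well-structured systems~\cite{fs}.
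Maclagan~\cite{maclagan} proved that the upward-closed subsets of $\nat^d$ contain no infinite antichain under inclusion.
By Dickson's lemma, they contain no infinite strictly increasing chain.
Every infinite sequence $J_0,J_1,\ldots$ of such sets therefore has indices $i<j$ with $J_j\subseteq J_i$.

\begin{theorem}[Realizability of Safety and GNI]
\label{thm:exact}
Given $I$, $O$, and an LTL formula $\psi$ that defines a safety property, it is decidable whether some system satisfies $\psi$ and GNI.
\end{theorem}

\begin{proof}
A \emph{behavior} is a function $f\colon\Upsilon^*\to\Gamma$, that is, a possibly infinite system.
An input word $u$ of length $t$ has a secret $\eta\in\{0,1\}^t$ and an observation $w\in\{0,1\}^{t+1}$, given by the values of $f$ on the prefixes of $u$.
Let $U(\eta,w)$ be the set of input words with secret $\eta$ and observation $w$.
By K\"onig's lemma, $f$ satisfies GNI exactly if the following holds.
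\begin{quote}
$(\ast)$ For each $w$, the sets $U(\eta,w)$ with $|\eta|=|w|-1$ are all empty or all nonempty.
\end{quote}
In the second case we call $w$ \emph{possible}.
A violation of $\psi$ or of $(\ast)$ shows on finitely many values of $f$.
If no behavior satisfies both, then by K\"onig's lemma there is a depth at which all behaviors show a violation, and we can search for this depth.
In parallel, we enumerate finite systems and model check them~\cite{hyperltl}.
It remains to show that a behavior $f$ satisfying $\psi$ and $(\ast)$ yields a finite system that satisfies both.

Fix a deterministic safety automaton for $\psi$.
The \emph{type} of $u$ consists of $f(u)$ and the state of the automaton after the first $|u|$ letters of the trace.
Let the vector $v(\eta,w)$ have two entries for each type: the number of words of that type in $U(\eta,w)$, and a bit that is $1$ exactly if this number is $0$.
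If $v(\eta',w')\leq v(\eta,w)$, then there is a type-preserving surjection from $U(\eta,w)$ onto $U(\eta',w')$.
Let $J(w)$ be the upward closure of $\{v(\eta,w)\mid |\eta|=|w|-1\}$.

Call a possible observation $w$ \emph{covered} if $J(w)\subseteq J(w')$ for a proper nonempty prefix $w'$ of $w$.
Every infinite branch of the tree of possible observations contains a covered node.
So the set $V$ of possible observations that have no covered prefix, proper or not, is finite.
For each covered $w$ whose proper nonempty prefixes lie in $V$, fix a prefix $\beta(w)\in V$ that covers it.
For each $\eta$, fix a type-preserving surjection from $U(\eta,w)$ onto some $U(\eta',\beta(w))$.
These surjections have disjoint domains and combine into one map $\rho$.
Extend $\beta$ by the identity on $V$, and $\rho$ by the identity on the words with observation in $V$.

The states of the finite system are the input words with observation in $V$.
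The initial state is the empty word, the label of $u$ is $f(u)$, and $\tau(u,\upsilon)=\rho(u\upsilon)$.
Since $\rho$ preserves types, the safety automaton is always in the state recorded in the type of the current state.
So the system satisfies $\psi$.

Let $R(\eta,z)$ be the set of states that the system reaches with secret $\eta$ and observation $z$.
We claim that, for each $z$, either all $R(\eta,z)$ are empty, or there is a $w\in V$ such that each $R(\eta,z)$ equals some $U(\eta',w)$.
This is clear for $|z|=1$, and emptiness is inherited by extensions.
If $R(\eta,z)=U(\eta',w)$, then
\[
R(\eta a,zb)=\rho\big(U(\eta'a,wb)\big)\qquad\text{for }a,b\in\{0,1\}.
\]
If $wb$ is not possible, all these sets are empty.
Otherwise each of them equals some $U(\eta'',\beta(wb))$.
This proves the claim.
As all $w\in V$ are possible, the system satisfies $(\ast)$.
\qed
\end{proof}

\begin{corollary}
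On sketches, the function $\size$ is computable, whereas $\min_k\size_k$ and the functions $\size_k$ for $k\geq 1$ are not.
\end{corollary}

%===============================================================================
\section{Conclusions}
%===============================================================================

We have shown that, for GNI together with LTL safety properties, asking for a strategy with positive constant lookahead turns a decidable synthesis problem into an undecidable one.
This holds both when the lookahead is given and when it is left to the search.
The procedure of~\cite{cfst} therefore has no computable cutoff on these specifications, and the systems it finds have no computable size guarantee.
Since our bounds concern the solutions themselves, they apply to every encoding of the search and to every solver.

The results also separate the two ways of informing the $\exists$-player about the future.
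A single prophecy variable can save a non-computable number of states over every constant lookahead.
We leave open whether the two lower bounds can be combined, that is, whether it is undecidable to separate the specifications that have a solution with lookahead $1$ from those that have no solution with any constant lookahead.

\end{document}
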